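# The Critical Schatten Exponent for Dimension-Free Estimation of Trace Functionals of Linear Processes with a Common Innovation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $d$ linear processes driven by one i.i.d. sequence with four moments, whose squared coefficients are bounded by $(j+1)^{-3/2-\theta}$, where $0<\theta<1/2$. The scaled trace of their covariance matrix $\Sigma$ is known to be estimable at the rate $n^{-1/2}$ in any dimension. We determine how far this extends to the Schatten functionals $\operatorname{tr}(\Sigma/d)^p$, $0<p<1$. An estimator which is root-$n$ consistent uniformly in the dimension and the coefficients exists if and only if $p\ge 3/(3+2\theta)$. The plug-in estimator has a uniform centered normal approximation if and only if this inequality is strict. For Gaussian innovations, $p>2/(3+2\theta)$ and $d\ge 15\log n$, the minimax risk is $n^{-1/2}+\min(d,n)^{1-p}n^{-(1/2+\theta)p}$ up to logarithmic factors. The lower bound uses random orthogonal matrices whose determinant affects the spectrum of $\Sigma$ but cannot be inferred from the data. We also apply it to the inverse of a shrunken covariance matrix.

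## 1. Introduction

Many summaries of a high-dimensional vector time series depend only on the eigenvalues of its covariance matrix $\Sigma$. The trace measures the total variance. The Schatten functionals $\operatorname{tr}\Sigma^p$, $0<p<1$, interpolate between the trace and the rank, and so measure over how many directions that variance is spread.

For linear processes with a common innovation sequence, Steland and von Sachs [12, 13] obtained Gaussian approximations for bilinear forms of the sample covariance matrix $\widehat\Sigma_n$, with no relation imposed between the dimension $d$ and the sample size $n$. Their application to the trace norm in [13, Section 3] gives
$$
d^{-1}\big|\operatorname{tr}\widehat\Sigma_n-\operatorname{tr}\Sigma\big|=O_P(n^{-1/2}).
\tag{1.1}
$$
The theory has since been applied to shrinkage [11] and extended to factor models [1] and nonlinear time series [9]. The largest entry of $\widehat\Sigma_n-\Sigma$ under long memory is treated in [15].

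Nonlinear functions of the spectrum have mostly been studied for independent observations, where one can often do much better than plugging in $\widehat\Sigma_n$. Kong and Valiant [5] recover the spectrum from fewer than $d$ observations, and Koltchinskii [4] reduces the bias of smooth trace functionals in Gaussian models. We are not aware of minimax results for such functionals in the model of [13].

Here we find the exact range of exponents $p<1$ to which (1.1) extends. Outside that range, no method of estimation restores the root-$n$ rate.

We work with the stationary case of the model of [13]. One observes
$$
Y_i=\sum_{j\ge0}c_j\epsilon_{i-j}\in\mathbb R^d,\qquad 1\le i\le n,
\tag{1.2}
$$
where the $\epsilon_t$ are real and i.i.d. with $E\epsilon_0=0$, $E\epsilon_0^2=1$ and $E\epsilon_0^4<\infty$. Their law and a number $0<\theta<1/2$ are fixed throughout. The decay condition is that of [13], with its constant normalized to one.

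**Assumption (A).** The sequence $c=(c_j)$ belongs to
$$
\mathcal C_d=\big\{c:\ \|c_j\|_\infty^2\le (j+1)^{-3/2-\theta}\ \text{for all } j\ge0\big\}.
$$

Both $d$ and $c$ may depend on $n$. Put $\Sigma=EY_1Y_1'$, $\widehat\Sigma_n=n^{-1}\sum_{i\le n}Y_iY_i'$ and
$$
S=\Sigma/d,\qquad \widehat S_n=\widehat\Sigma_n/d,\qquad \tau_p(A)=\operatorname{tr}A^p .
$$
Thus $\tau_1(S)$ is the scaled trace norm of [13]. Our results involve two exponents and one rate,
$$
p_0=\frac{2}{3+2\theta},\qquad p^*=\frac{3}{3+2\theta},\qquad
\psi_{n,d}=\min(d,n)^{1-p}\,n^{-(1/2+\theta)p}.
$$

For $p_0<p<1$, the bias of $\tau_p(\widehat S_n)$ is $O(\psi_{n,d})$. No eigenvalue gaps or lower bounds on the eigenvalues are required. Our main result is the converse: for $0<p<1$, large $n$ and $d\ge15\log n$, every estimator has worst-case mean absolute error at least a constant times
$$
\psi_{n,d}/(\log n)^6 .
$$
This holds for each innovation law admitted above, even if the innovations are disclosed to the statistician. The exponent $p^*$ is critical because $\psi_{n,n}=n^{-1/2}$ at $p=p^*$.

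The lower bound uses the method of two fuzzy hypotheses [14, Section 2.7.4]. The priors are built from two classical facts. A narrow-band signal observed over a short window has small numerical rank, cf. Slepian [10]. A random rotation and a random orthogonal matrix of determinant $-1$ act with the same law on any proper subspace. Related uses of orthogonal invariance and of parity appear in lower bounds for sketching and streaming Schatten norms [6, 7]. The upper bound measures the error relative to $S$, in the spirit of relative perturbation theory [3].

Section 2 studies the plug-in estimator, Section 3 establishes the lower bounds, and Section 4 treats shrinkage. Standard formulas are collected in the Appendix.

## 2. Large sample approximations for Schatten functionals

### 2.1 Definitions

We write $a\ll b$, or $b\gg a$, if $a\le Cb$ for a constant depending only on $\theta$, $p$ and $E\epsilon_0^4$. The Euclidean, Frobenius and trace norms are denoted by $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{tr}$. Let
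$$
\alpha=\tfrac12+\theta,\qquad \beta=\tfrac{1+\alpha}{2},\qquad \kappa=\max\{2,\operatorname{Var}(\epsilon_0^2)\}.
$$
Then $p_0=1/(2\beta)>1/2$, $p^*=3/(4\beta)$ and $\psi_{n,d}\le\psi_{n,n}=n^{1-2\beta p}$.

With $x_j=c_j/\sqrt d$ we have $S=\sum_jx_jx_j'$, and Assumption (A) gives
$$
|x_j|\le(j+1)^{-\beta},\qquad \sum_{j+1\ge L}|x_j|^2\le3L^{-\alpha}\quad(L\in\mathbb N).
\tag{2.1}
$$
Both $S$ and $\widehat S_n$ vanish on the orthogonal complement of the span of the $x_j$. Negative powers of $S$ are taken on that span. Define the linear term $\Lambda_n$ and the remainder $R_n$ by
$$
\tau_p(\widehat S_n)-\tau_p(S)=\Lambda_n-R_n,\qquad
\Lambda_n=p\operatorname{tr}\big(S^{p-1}(\widehat S_n-S)\big).
$$

### 2.2 Large sample approximations

**Theorem 2.1.** *Let $p_0<p<1$. For all $n\ge2$, $d\ge1$ and $c\in\mathcal C_d$ we have $R_n\ge0$, $ER_n\ll\psi_{n,d}$ and*
$$
E|\tau_p(\widehat S_n)-\tau_p(S)|\ll \ell_n n^{-1/2}+\psi_{n,d},
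$$
*where $\ell_n=\log n$ if $\alpha p=1/2$, and $\ell_n=1$ otherwise.*

To describe the approximating normal law, put $\Gamma_s=d^{-1}EY_{i+s}Y_i'$ and
$$
g_s=\operatorname{tr}(S^{p-1}\Gamma_s),\qquad
\sigma_p^2(c)=p^2\Big(\operatorname{Var}(\epsilon_0^2)\,g_0^2+4\sum_{s\ge1}g_s^2\Big).
$$

**Theorem 2.2.** *Let $\mathcal T_n=\sqrt n\,(\tau_p(\widehat S_n)-\tau_p(S))$.*

*(i) If $p^*<p<1$, then $\sigma_p^2(c)\ll1$. The bounded Lipschitz distance between the law of $\mathcal T_n$ and $N(0,\sigma_p^2(c))$ tends to zero as $n\to\infty$, uniformly in $d$ and $c\in\mathcal C_d$.*

*(ii) If $0<p\le p^*$, there are $\delta>0$, dimensions $d_n<4n$ and coefficients in $\mathcal C_{d_n}$ such that $P(\mathcal T_n\le-\delta)\to1$. In particular, no sequence of centered normal laws approximates the law of $\mathcal T_n$.*

Exponents $p\ge1$ cause no loss of rate, because (1.1) also holds for the norm of the difference.

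**Proposition 2.3.** *For all $n\ge2$, $d\ge1$ and $c\in\mathcal C_d$ we have $E\|\widehat S_n-S\|_{tr}\ll n^{-1/2}$.*

### 2.3 Proofs

For $j,k\ge0$ let $\Xi_{jk}=n^{-1}\sum_{i\le n}\epsilon_{i-j}\epsilon_{i-k}-\mathbf 1_{\{j=k\}}$. For each $j$ and each square summable sequence $(a_k)$ of scalars or vectors,
$$
E\Big|\sum_k\Xi_{jk}a_k\Big|^2\le\frac\kappa n\sum_k|a_k|^2 .
\tag{2.2}
$$
Indeed, for scalars the sum is a centered quadratic form in the innovations. Its matrix has $n$ nonzero rows, each of squared length $n^{-2}\sum_k a_k^2$, so (A.1) applies. For vectors, sum over the coordinates.

Given a square summable sequence $b=(b_j)$ in $\mathbb R^d$, put $U_i=\sum_jb_j\epsilon_{i-j}$ and
$$
\Delta(b)=\frac1n\sum_{i\le n}(U_iU_i'-EU_iU_i').
$$
Let $B_l=\{j:2^l\le j+1<2^{l+1}\}$ for $l\ge0$, and let $h=\lceil\log_2n\rceil$. Write $G_l$ for the Gram matrix of the vectors $b_j$ with $j+1\ge2^l$. Grouping the pairs of lags by the block of the smaller lag gives
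$$
\Delta(b)=\sum_{l<h}(\Delta_l+\Delta_l')+\Delta_*,\qquad \Delta_l=\sum_{j\in B_l}b_j\xi_j'.
\tag{2.3}
$$
Here $\Delta_*=\Delta\big((b_j\mathbf 1_{\{j+1\ge2^h\}})_j\big)$ and, for $j\in B_l$,
$$
\xi_j=\frac12\sum_{k\in B_l}\Xi_{jk}b_k+\sum_{k+1\ge2^{l+1}}\Xi_{jk}b_k .
$$
Since $\Delta_*$ is a positive semidefinite matrix minus its mean, and by (2.2),
$$
E\|\Delta_*\|_{tr}\le2\operatorname{tr}G_h,\qquad
E|\xi_j|^2\le\frac{\kappa}{n}\operatorname{tr}G_l\quad(j\in B_l).
\tag{2.4}
$$
Applying (2.2) to each scalar $b_j'\xi_j$, and then the Cauchy–Schwarz inequality over $j\in B_l$, we also obtain
$$
E|\operatorname{tr}\Delta(b)|\le2\sqrt{\frac\kappa n}\sum_{l<h}2^{l/2}\|G_l\|_F+2\operatorname{tr}G_h .
\tag{2.5}
$$

By (A.2), $\tau_p$ is a mixture of the functionals
$$
F_t(A)=\operatorname{tr}\big(A(A+tI)^{-1}\big),\qquad t>0.
$$
We therefore begin with their remainders,
$$
R_{n,t}=F_t(S)+t\operatorname{tr}\big((S+tI)^{-2}(\widehat S_n-S)\big)-F_t(\widehat S_n).
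$$

**Lemma 2.4.** *For all $t>0$ we have $R_{n,t}\ge0$ and*
$$
ER_{n,t}\ll\min\{d,\ t^{-1/(2\beta)},\ n^{-\alpha}/t\}.
$$

*Proof.* Take $b_j=(S+tI)^{-1/2}x_j$. Then $\sum_jb_jb_j'\preceq I$ and $|b_j|^2\le\min(1,|x_j|^2/t)$. Put $H=\Delta(b)$ and $Q=t(S+tI)^{-1}$. We have
$$
I+H=(S+tI)^{-1/2}(\widehat S_n+tI)(S+tI)^{-1/2}\succeq Q\succ0,\qquad Q\preceq I .
$$
Since $F_t(A)=d-t\operatorname{tr}(A+tI)^{-1}$,
$$
R_{n,t}=\operatorname{tr}\big(Q[(I+H)^{-1}-I+H]\big)=\sum_k (u_k'Qu_k)\,\frac{\eta_k^2}{1+\eta_k},
$$
where $\eta_k>-1$ are the eigenvalues of $H$ and $u_k$ are orthonormal eigenvectors. As $0\le u_k'Qu_k\le\min(1,1+\eta_k)$, it follows that
$$
0\le R_{n,t}\le V:=\sum_k\min(\eta_k^2,|\eta_k|).
$$

Let $\Phi$ be obtained from $H$ by clipping its eigenvalues to $[-1,1]$. Then $V=\operatorname{tr}(\Phi H)$, $\|\Phi\|_F^2\le V$, and $\Phi$ has operator norm at most one. Hence $V\le\sqrt V\,\|H-\Delta_*\|_F+\|\Delta_*\|_{tr}$, which implies
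$$
V\le\|H-\Delta_*\|_F^2+2\|\Delta_*\|_{tr}.
$$
By (2.1), $\operatorname{tr}G_l\le3\cdot2^{-l\alpha}/t$. Moreover, $\|\Delta_l\|_F^2\le\sum_{j\in B_l}|\xi_j|^2$, because $\sum_jb_jb_j'\preceq I$. Using (2.3), (2.4) and $\alpha<1$, we find
$$
\big(E\|H-\Delta_*\|_F^2\big)^{1/2}\ll\sum_{l<h}\Big(\frac{2^{l(1-\alpha)}}{nt}\Big)^{1/2}\ll\Big(\frac{n^{-\alpha}}t\Big)^{1/2},
\qquad E\|\Delta_*\|_{tr}\ll \frac{n^{-\alpha}}t .
$$
This proves the third bound.

The linear term in $R_{n,t}$ has mean zero, so $ER_{n,t}\le F_t(S)$. The first two bounds follow from $F_t(S)\le d$ and
$$
F_t(S)=\sum_j|b_j|^2\le\int_0^\infty\min(1,y^{-2\beta}/t)\,dy\le3t^{-1/(2\beta)}.\qquad\square
$$

*Proof of Theorem 2.1.* By (A.2),
$$
R_n=\frac{\sin\pi p}{\pi}\int_0^\infty R_{n,t}\,t^{p-1}\,dt\ \ge0 .
$$
Split the integral at $t_1=n^{-\alpha}/\min(d,n)$ and apply Lemma 2.4.

- On $(t_1,\infty)$, the third bound contributes $O(n^{-\alpha}t_1^{p-1})$.
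- On $(0,t_1)$ with $d\le n$, the first bound contributes $O(d\,t_1^p)$.
- On $(0,t_1)$ with $d>n$, we have $t_1=n^{-2\beta}$. Since $p>p_0$, the second bound contributes $O(n^{1-2\beta p})$.

In each case the contribution is $O(\psi_{n,d})$, so $ER_n\ll\psi_{n,d}$.

Next, $\Lambda_n=p\operatorname{tr}\Delta(b)$ with $b_j=S^{(p-1)/2}x_j$. Let $A=(x_j'x_k)_{j,k\ge0}$, a positive semidefinite operator on $\ell_2$ of rank at most $d$. The singular value decomposition of $(x_0,x_1,\dots)$ shows that the Gram matrix of the $b_j$ is $A^p$. For unit vectors $u$, Jensen's inequality gives $u'A^pu\le(u'Au)^p$. In particular,
$$
|b_j|\le(j+1)^{-\beta p}.
\tag{2.6}
$$

Apply the same inequality to orthonormal eigenvectors of $G_l$, extended by zeros. By (2.1), the at most $d$ positive eigenvalues $\mu_k$ of $G_l$ satisfy
$$
\sum_k\mu_k^{1/p}\le3\cdot2^{-l\alpha}.
$$
Since $1/p<2$, this yields $\|G_l\|_F\ll2^{-l\alpha p}$. Hölder's inequality gives $\operatorname{tr}G_h\ll d^{1-p}n^{-\alpha p}$, while (2.6) gives $\operatorname{tr}G_h\ll n^{1-2\beta p}$. Thus $\operatorname{tr}G_h\ll\psi_{n,d}$, and (2.5) leads to
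$$
E|\Lambda_n|\ll n^{-1/2}\sum_{l<h}2^{l(1/2-\alpha p)}+\psi_{n,d}\ll\ell_nn^{-1/2}+\psi_{n,d}.\qquad\square
$$

*Proof of Theorem 2.2.* (i) Put $\gamma=\beta p\in(3/4,1)$. By Theorem 2.1, $\sqrt n\,ER_n\ll n^{3/2-2\gamma}\to0$. It remains to treat $\sqrt n\operatorname{tr}\Delta(b)$ for $b_j=S^{(p-1)/2}x_j$.

Let $K$ be a power of two, and let $b^K$ be obtained from $b$ by setting the terms with $j+1\ge K$ to zero. For $n\ge K$, subtract the decompositions (2.3) of $\Delta(b)$ and $\Delta(b^K)$. Then (2.2), (2.4) and (2.6) give
$$
\sqrt n\,E|\operatorname{tr}\Delta(b)-\operatorname{tr}\Delta(b^K)|
\ll n^{3/2-2\gamma}+\sum_{l\ge0}2^{l(1-\gamma)}\max(K,2^l)^{1/2-\gamma}\ll K^{3/2-2\gamma}.
$$

Fix $K$. By the central limit theorem for stationary, finitely dependent sequences with finite variance [2], the array $(\sqrt n\,\Xi_{jk})_{j,k<K}$ converges in law to $(\zeta_{|j-k|})_{j,k<K}$. Here the $\zeta_s$ are independent centered normal variables, with variance $\operatorname{Var}(\epsilon_0^2)$ for $s=0$ and variance one otherwise.

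The variable $\sqrt n\operatorname{tr}\Delta(b^K)$ is a linear form in this array, with coefficients bounded by one. Hence its bounded Lipschitz distance to
$$
g_0^K\zeta_0+2\sum_{s\ge1}g_s^K\zeta_s,\qquad g_s^K=\sum_j(b^K_j)'b^K_{j+s},
$$
tends to zero uniformly in $d$ and $c$.

Finally, $g_s=\sum_jb_j'b_{j+s}$. By (2.6), $|g_s|\ll(s+1)^{1-2\gamma}$, which is square summable, and
$$
|g_s-g_s^K|\le\sum_{j:\,j+s+1\ge K}(j+1)^{-\gamma}(j+s+1)^{-\gamma}\ll(s+1)^{1-2\gamma}.
$$
The middle expression does not depend on $d$ or $c$. By dominated convergence it tends to zero in $\ell_2$ as $K\to\infty$. Letting first $n$ and then $K$ tend to infinity proves (i).

(ii) Let $d$ be the power of two in $[2n,4n)$. Take $c_0,\dots,c_{d-1}$ to be the columns of a $d\times d$ Hadamard matrix multiplied by $d^{-\beta}$, and put $c_j=0$ for $j\ge d$. Then $c\in\mathcal C_d$, $S=d^{-2\beta}I$ and
$$
\frac{\operatorname{tr}\widehat S_n}{\operatorname{tr}S}=\frac1{nd}\sum_{i\le n}\sum_{j<d}\epsilon_{i-j}^2=1+o_P(1).
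$$
Since $\widehat S_n$ has rank at most $n$,
$$
\tau_p(\widehat S_n)\le n^{1-p}(\operatorname{tr}\widehat S_n)^p\le\big(2^{p-1}+o_P(1)\big)\tau_p(S).
$$
For $p\le p^*$, the quantity $\sqrt n\,\tau_p(S)=\sqrt n\,d^{1-2\beta p}$ is bounded away from zero. This proves (ii). $\square$

*Proof of Proposition 2.3.* Use (2.3) with $b_j=x_j$. By (2.1) and (2.4),
$$
E\|\Delta_l\|_{tr}\le\sum_{j\in B_l}|x_j|\,E|\xi_j|\ll 2^{l(1-\beta-\alpha/2)}n^{-1/2}=2^{-l\theta}n^{-1/2}.
$$
These bounds are summable in $l$, and $E\|\Delta_*\|_{tr}\ll n^{-\alpha}\le n^{-1/2}$. $\square$

## 3. Lower bounds for arbitrary estimators

### 3.1 The minimax risk

Theorem 2.2(ii) leaves open whether a bias correction could extend the root-$n$ rate below $p^*$. The next theorem excludes this. Infima run over all measurable functions $T$ of $Y_1,\dots,Y_n$ and of the whole sequence $(\epsilon_t)_{t\in\mathbb Z}$. They may depend on $n$, $d$, $p$, $\theta$ and the innovation law.

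**Theorem 3.1.** *Let $0<p<1$. There are $\delta>0$ and $n_0$, depending only on $p$, $\theta$ and $E\epsilon_0^4$, such that for $n\ge n_0$ and $d\ge15\log n$,*
$$
\inf_T\sup_{c\in\mathcal C_d}E|T-\tau_p(S)|\ \ge\ \delta\,\frac{\psi_{n,d}}{(\log n)^6}.
\tag{3.1}
$$
*If in addition $d\ge(\log n)^8$, then*
$$
\inf_T\sup_{c\in\mathcal C_d}P\Big(|T-\tau_p(S)|\ge\delta\,\frac{\psi_{n,d}}{(\log n)^6}\Big)\ \ge\ \frac13 .
\tag{3.2}
$$

**Corollary 3.2.** *Let $0<p<1$.*

*(i) There is an estimator of $\tau_p(S)$ with error $O_P(n^{-1/2})$, uniformly in $d$ and $c\in\mathcal C_d$, if and only if $p\ge p^*$. For $p<p_0$, no estimator is uniformly consistent. Both impossibility statements hold already for $d=n$.*

*(ii) If the innovations are Gaussian, $p>p_0$, $n\ge n_0$ and $d\ge15\log n$, then*
$$
n^{-1/2}+\frac{\psi_{n,d}}{(\log n)^6}\ \ll\ \inf_T\sup_{c\in\mathcal C_d}E|T-\tau_p(S)|\ \ll\ \ell_nn^{-1/2}+\psi_{n,d},
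$$
*where in this part $T$ is a function of $Y_1,\dots,Y_n$ alone.*

**Remark 3.3.** Below $p^*$, the root-$n$ rate requires a constraint on the dimension. Let $\max\{p_0,1/(2\alpha)\}<p<p^*$ and $d=\lfloor n^a\rfloor$ with $a>0$. By Theorems 2.1 and 3.1, this rate is uniformly attainable if and only if
$$
a\le\frac{\alpha p-1/2}{1-p}.
$$
For $\theta=1/4$ and $p=3/4$, the boundary is $d=n^{1/4}$. Note also that $p=1/2$, which corresponds to the nuclear norm of the data matrix, always lies below $p_0$.

We have not determined the logarithmic factor in the minimax risk, nor whether uniform consistency is possible at $p=p_0$.

### 3.2 Two indistinguishable priors

For an orthogonal matrix $O$ write $J^\pm(O)=(I\pm O)(I\pm O)'$. In odd dimension a rotation has a fixed axis. Hence $J^-(O)$ is singular, whereas $J^+(O)$ is generically invertible. The following identity quantifies this difference.

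**Lemma 3.4.** *Let $r\ge3$ be odd and let $O$ be Haar distributed on $SO(r)$. For $s>0$ define $\rho\in(0,1)$ by $s=(1-\rho)^2/\rho$. Then*
$$
EF_s(J^+(O))-EF_s(J^-(O))=\frac{4\rho^r}{(1+\rho)^2}.
$$
*This is positive for all $s>0$, and at least $1/4$ for $s\le r^{-2}$.*

The main construction embeds many copies of $J^\pm(O)$ in the model (1.2) in such a way that the data hardly depend on the sign.

**Proposition 3.5.** *Let $n$ be sufficiently large, depending only on $E\epsilon_0^4$. Put $m=\lceil7\log n\rceil$ and $r=2m+1$. Let $q$ be an integer with $r\le q\le\min(d,n)$, and let $M=\lfloor q/r\rfloor$. There are random elements $c^+,c^-$ of $\mathcal C_d$, independent of the innovations, and a number*
$$
v\gg r^{-5/2}n^{-\alpha}/q
$$
*with the following properties.*

*(i) The laws of $((\epsilon_t)_t,Y_1,\dots,Y_n)$ under $c^+$ and $c^-$ have total variation distance at most $1/n$.*

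*(ii) The scaled covariance matrices $S^\pm$ belonging to $c^\pm$ have rank at most $q$. They decompose as $S^\pm=S_0^\pm+S_1^\pm$, where $S_1^\pm\succeq0$, $\operatorname{tr}S_1^\pm\le n^{-6}$, and $S_0^\pm$ is orthogonally similar to*
$$
v\operatorname{diag}\big(J^\pm(O_1),\dots,J^\pm(O_M),0\big)
$$
*for independent Haar distributed $O_1,\dots,O_M\in SO(r)$.*

### 3.3 Proofs

*Proof of Lemma 3.4.* The Poisson kernel gives
$$
\frac{s}{s+2-2\cos\phi}=\frac{1-\rho}{1+\rho}\Big(1+2\sum_{k\ge1}\rho^k\cos k\phi\Big).
$$
Summing over the eigenvalues of $\mp O$, we obtain
$$
F_s(J^\pm(O))=r-\frac{1-\rho}{1+\rho}\Big(r+2\sum_{k\ge1}(\mp\rho)^k\operatorname{tr}O^k\Big).
$$
The even powers cancel in the difference. By (A.4), its expectation is
$$
4\,\frac{1-\rho}{1+\rho}\sum_{k\ge r,\ k\text{ odd}}\rho^k=\frac{4\rho^r}{(1+\rho)^2}.
$$
If $s\le r^{-2}$, then $1-\rho\le1/r$, so this is at least $(1-1/r)^r\ge1/4$. $\square$

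*Proof of Proposition 3.5.*

*Step 1: orthogonal narrow-band filters.* Let $N=24n$. Put $w(y)=\sin^m(\pi y)$ for $y\in[0,1]$ and $w(y)=0$ otherwise. For $1\le l\le M$, $1\le a\le r$ and $j\in\mathbb Z$ define
$$
\omega_l=\frac{2\pi(m+1)l}{N},\qquad \varphi_{l,a}(j)=w\Big(\frac jN-a+1\Big)\cos(\omega_lj).
$$
The filter $\varphi_{l,a}$ is supported on $(a-1)N<j<aN$. Thus filters with different $a$ are orthogonal.

The function $\sin^{2m}(\pi y)$ is a trigonometric polynomial of period one and degree $m$, with constant term $4^{-m}\binom{2m}m\ge1/(2\sqrt m)$. Every nonzero number $(m+1)|l\pm l'|$ lies in $[m+1,2n]\subset[m+1,N-m-1]$. By discrete Fourier orthogonality, filters with the same $a$ and different $l$ are orthogonal too. All filters have the same squared length,
$$
\eta=\frac N2\,4^{-m}\binom{2m}m\ge\frac{N}{4\sqrt m}.
$$

*Step 2: the coefficients.* Let $\varphi_l(j)=(\varphi_{l,1}(j),\dots,\varphi_{l,r}(j))'$ and $\chi=\frac12(rN)^{-\beta}$. Let $z_{l,j}$ be standard Gaussian vectors in $\mathbb R^r$. These vectors, the rotations $O_l$ and the innovations are all independent. Give the $l$th group of $r$ coordinates the coefficients
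$$
\chi\,(I\pm O_l)\varphi_l(j)+n^{-6}z_{l,j}\mathbf 1_{\{n^4\le j<2n^4\}},\qquad j\ge0 .
\tag{3.3}
$$
Repeat the resulting $Mr$ coordinates $\lfloor d/q\rfloor$ times, and set the remaining coordinates to zero.

If an entry of some $z_{l,j}$, $n^4\le j<2n^4$, exceeds $n$ in modulus, omit the second term of (3.3) in all groups. This exceptional event has probability at most $2n^5e^{-n^2/2}$.

For large $n$ we have $rN<n^4$, so the two terms in (3.3) occupy disjoint sets of lags. At most one entry of $\varphi_l(j)$ is nonzero. Hence the entries of the first term are at most $(rN)^{-\beta}\le(j+1)^{-\beta}$ on its support. Those of the second term are at most $n^{-5}\le(j+1)^{-\beta}$ on its support. Therefore $c^\pm\in\mathcal C_d$.

Let $S_0^\pm$ and $S_1^\pm$ be the contributions of the two sets of lags to $S^\pm$. By Step 1, $S_0^\pm$ has the stated form, with
$$
v=\chi^2\eta\,\frac{\lfloor d/q\rfloor}{d}\ge\frac{\chi^2\eta}{2q}\gg\frac{r^{-2\beta-1/2}n^{-\alpha}}q\ge\frac{r^{-5/2}n^{-\alpha}}q .
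$$
Each diagonal entry of $dS_1^\pm$ is at most $n^4\cdot n^{-10}$. Also, $S^\pm$ has rank at most $Mr\le q$. This proves (ii).

*Step 3: the filtered series have numerical rank less than $r$.* Define the $r\times n$ matrices
$$
Z_l(a,i)=\sum_{s\in\mathbb Z}\varphi_{l,a}(i-s)\,\epsilon_s .
$$
The function $w$ belongs to $C^{m-1}(\mathbb R)$. Expanding $\sin^m(\pi y)$ into exponentials shows that $w^{(m-1)}$ is Lipschitz with constant $(\pi m)^m$.

In the definition of $Z_l$, replace $w((i-s)/N-a+1)$ by its Taylor polynomial of degree $m-1$ in the variable $i$, taken at $i=0$. Call the resulting matrix $Z_l^\circ$. Each of its rows lies in the span of the $2m$ vectors
$$
(i^k\cos\omega_li)_{i\le n},\qquad(i^k\sin\omega_li)_{i\le n},\qquad0\le k<m .
$$
Consequently,
$$
\operatorname{rank}Z_l^\circ\le2m<r .
\tag{3.4}
$$

The Taylor remainder is at most
$$
\frac{(\pi m)^m}{m!}\Big(\frac nN\Big)^m\le\Big(\frac{\pi e}{24}\Big)^m\le e^{-m},
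$$
and for each $a$ it vanishes for all but at most $N+n=25n$ values of $s$. Since $Mr\le n$, it follows that
$$
E\sum_{l\le M}\|Z_l-Z_l^\circ\|_F^2\le25n^3e^{-2m}\le25n^{-11}.
\tag{3.5}
$$

*Step 4: the Gaussian coefficients conceal the remainder.* We may ignore the exceptional event of Step 2, at the cost of its probability. The data are then determined by the matrices
$$
\chi(I\pm O_l)Z_l+\mathcal N_l,\qquad1\le l\le M .
\tag{3.6}
$$
Conditionally on the innovations and the rotations, all rows of the matrices $\mathcal N_l$ are independent with law $N(0,n^{-8}\Omega)$, where
$$
\Omega_{ik}=n^{-4}\sum_{n^4\le j<2n^4}\epsilon_{i-j}\epsilon_{k-j},\qquad 1\le i,k\le n.
$$
By (A.1), $E\|\Omega-I\|_F^2\le\kappa n^{-2}$. Thus $\Omega\succeq I/2$ except with probability at most $4\kappa n^{-2}$.

Shifting a Gaussian vector whose covariance is at least $\sigma^2I$ by a vector $y$ changes its law by at most $|y|/(\sigma\sqrt{2\pi})$ in total variation. The operator norm of $\chi(I\pm O_l)$ is at most one. By (3.5), replacing every $Z_l$ in (3.6) by $Z_l^\circ$ therefore changes the joint law of the innovations and the data by at most
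$$
4\kappa n^{-2}+n^4\cdot5n^{-11/2}=o(1/n).
$$

*Step 5: after this replacement the two laws coincide.* Condition on the innovations. By (3.4), there is a reflection $P_l$ in a hyperplane of $\mathbb R^r$ such that $P_lZ_l^\circ=Z_l^\circ$. Since $r$ is odd, $-P_l\in SO(r)$. Invariance of the Haar measure gives
$$
-O_lZ_l^\circ=O_l(-P_l)Z_l^\circ\overset d=O_lZ_l^\circ .
$$
Hence $(I+O_l)Z_l^\circ$ and $(I-O_l)Z_l^\circ$ have the same conditional law. The matrices $O_l$ and $\mathcal N_l$, $1\le l\le M$, are conditionally independent, so the two modified joint laws are equal. Together with Step 4, this proves (i). $\square$

We use the proposition through the following observation. Suppose that a functional $\Psi$ satisfies $0\le\Psi(S^\pm)\le B$. Clipping an estimator $T$ to $[0,B]$ does not increase its error under either prior. After clipping, its expectations under the two priors differ by at most $B/n$. The triangle inequality then yields
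$$
\inf_T\sup_{c\in\mathcal C_d}E|T-\Psi(S)|\ge\tfrac12\big(E\Psi(S^+)-E\Psi(S^-)-B/n\big).
\tag{3.7}
$$

*Proof of Theorem 3.1.* For large $n$ we have $r\le15\log n$, so Proposition 3.5 applies with $q=\min(d,n)$. Put
$$
D=E\tau_p(S_0^+)-E\tau_p(S_0^-).
$$
Use (A.2), Lemma 3.4, the identity $F_t(vA)=F_{t/v}(A)$ and $M\ge q/(2r)$ to obtain
$$
D\ge M\,\frac{\sin\pi p}{4\pi}\int_0^{v/r^2}t^{p-1}dt\ \gg\ Mv^pr^{-2p}\ \gg\ \psi_{n,d}\,r^{-1-9p/2}\ \gg\ \frac{\psi_{n,d}}{(\log n)^6}.
\tag{3.8}
$$
By (A.3) and Hölder's inequality, uniformly in $d$,
$$
0\le\tau_p(S^\pm)-\tau_p(S_0^\pm)\le\tau_p(S_1^\pm)\le q^{1-p}n^{-6p}=o(D).
\tag{3.9}
$$
Moreover, $\tau_p(S_0^\pm)\le Mr(4v)^p\ll r^3D$. Thus (3.7) applies with $B\ll r^3D$, and (3.1) follows.

For (3.2), note that $\tau_p(S_0^\pm)$ is a sum of $M$ independent variables with values in $[0,r(4v)^p]$. By (3.8), its standard deviation is $O(Dr^3/\sqrt M)$. This is $o(D)$ if $d\ge(\log n)^8$. In view of (3.9), $\tau_p(S^\pm)$ lies within $D/4$ of $E\tau_p(S_0^\pm)$ with probability $1-o(1)$.

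On that event, an estimate with error less than $D/4$ identifies the sign, by comparison with the midpoint of the two means. By Proposition 3.5(i), the two error probabilities of any test for the sign add up to at least $1-1/n$. Hence, under one of the priors, the estimation error is at least $D/4$ with probability at least $1/2-o(1)$. This proves (3.2). $\square$

*Proof of Corollary 3.2.* If $p\ge p^*$, then $\alpha p>1/2$ and $\psi_{n,d}\le n^{-1/2}$, so Theorem 2.1 gives the root-$n$ rate. For $d=n$, the error level in (3.2) is $\delta n^{1-2\beta p}(\log n)^{-6}$. It is of larger order than $n^{-1/2}$ if $p<p^*$, and it diverges if $p<p_0$. This proves (i).

For (ii), only the lower bound $n^{-1/2}$ remains. Let all coordinates of $Y_i$ equal $\sigma\epsilon_i$, so that $\tau_p(S)=\sigma^{2p}$. Compare $\sigma^2=1$ with $\sigma^2=1-1/(2\sqrt n)$. The Kullback–Leibler divergence between the two samples is bounded, while the functionals differ by at least $p/(2\sqrt n)$. The two-point bound [14, Theorem 2.2] completes the proof. $\square$

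## 4. Shrinkage

### 4.1 The inverse of the shrunken covariance matrix

Shrinkage towards the identity, as studied in [13, Section 4], replaces $\Sigma$ by $(1-W)\Sigma+W\mu I$. For $0<W<1$ this is a multiple of $\Sigma+\lambda I$, with $\lambda=W\mu/(1-W)$. We treat $\lambda>0$ as a given constant and consider the scaled trace of the inverse,
$$
\mathfrak m_\lambda(\Sigma)=d^{-1}\operatorname{tr}(\Sigma+\lambda I)^{-1}.
$$
This is the Stieltjes transform of the spectral distribution of $\Sigma$ at $-\lambda$. In this section, constants may also depend on $\lambda$.

**Theorem 4.1.** *Fix $\lambda>0$. If $n$ is sufficiently large and $n^{1/2+\theta}(\log n)^7\le d\le n^{3/2+\theta}$, then*
$$
\frac{n^{-1/2-\theta}}{(\log n)^6}\ \ll\ \inf_T\sup_{c\in\mathcal C_d}E|T-\mathfrak m_\lambda(\Sigma)|
\ \le\ \sup_{c\in\mathcal C_d}E|\mathfrak m_\lambda(\widehat\Sigma_n)-\mathfrak m_\lambda(\Sigma)|\ \ll\ n^{-1/2-\theta}.
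$$

This range includes dimensions proportional to $n$. Within it, the estimator obtained by linear shrinkage is minimax for $\mathfrak m_\lambda$ up to logarithmic factors.

### 4.2 Proof

*Proof of Theorem 4.1.* Put $t=\lambda/d$ and $u=dn^{-\alpha}$, so that $(\log n)^7\le u\le n$. Since
$$
\mathfrak m_\lambda(\Sigma)=\lambda^{-1}\big(1-F_t(S)/d\big),
$$
it suffices to prove bounds of order $u$ and $u/(\log n)^6$ for the estimation of $F_t(S)$.

For the upper bound, write $F_t(\widehat S_n)-F_t(S)=\operatorname{tr}\Delta(b)-R_{n,t}$ with $b_j=\sqrt t\,(S+tI)^{-1}x_j$. Lemma 2.4 gives $ER_{n,t}\ll u$. We have $\sum_jb_jb_j'\preceq I$ and $|b_j|^2\le|x_j|^2/t$. Hence
$$
\|G_l\|_F^2\le\operatorname{tr}G_l\le3\cdot2^{-l\alpha}/t,
$$
and (2.5) yields $E|\operatorname{tr}\Delta(b)|\ll\sqrt u+u\ll u$.

For the lower bound, apply Proposition 3.5 with $q=\lfloor u/(\log n)^5\rfloor$. For large $n$ we have $r\le q\le\min(d,n)$. Also $v/r^2\gg(\log n)^{1/2}/d$, so that $t\le v/r^2$. By Lemma 3.4 and (A.3),
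$$
EF_t(S^+)-EF_t(S^-)\ge\frac M4-\frac{n^{-6}}{t}\ge\frac{q}{8r}-\frac{n^{-4}}\lambda .
$$
Since $0\le F_t(S^\pm)\le q$, inequality (3.7) gives a risk of at least a constant times $q/r\gg u/(\log n)^6$. $\square$

## Appendix A. Formulas

The variables $\epsilon_s\epsilon_{s'}$, $s<s'$, and $\epsilon_s^2-1$ are pairwise orthogonal. Hence
$$
\operatorname{Var}\Big(\sum_{s,s'}A_{ss'}\epsilon_s\epsilon_{s'}\Big)
=\sum_{s<s'}(A_{ss'}+A_{s's})^2+\operatorname{Var}(\epsilon_0^2)\sum_sA_{ss}^2\le\kappa\|A\|_F^2 .
\tag{A.1}
$$
For infinite matrices, the centered form is understood as an $L_2$ limit.

For $x>0$ and $0<p<1$,
$$
x^p=\frac{\sin\pi p}\pi\int_0^\infty\frac{x}{x+t}\,t^{p-1}dt,\qquad
px^{p-1}=\frac{\sin\pi p}\pi\int_0^\infty\frac{t}{(x+t)^2}\,t^{p-1}dt .
\tag{A.2}
$$

For positive semidefinite $A$ and $B$, the matrix $(A+B+tI)^{-1}$ is dominated by both $(A+tI)^{-1}$ and $(B+tI)^{-1}$. Therefore
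$$
0\le F_t(A+B)-F_t(A)\le F_t(B)\le \frac{\operatorname{tr}B}{t},\qquad
0\le\tau_p(A+B)-\tau_p(A)\le\tau_p(B),
\tag{A.3}
$$
where the second chain follows from the first by (A.2).

A Haar distributed $O\in SO(2m+1)$ has eigenvalues $1,e^{\pm\mathrm i\phi_1},\dots,e^{\pm\mathrm i\phi_m}$. By Weyl's integration formula, see [8, Chapter 3], the angles form a point process on $[0,\pi]$ with intensity
$$
\frac2\pi\sum_{j=1}^m\sin^2\frac{(2j-1)\phi}2=\frac1\pi\sum_{j=1}^m\big(1-\cos(2j-1)\phi\big).
$$
Integrating $2\cos k\phi$ against this intensity and adding one gives, for $k\ge1$,
$$
E\operatorname{tr}O^k=\begin{cases}0,&k\text{ odd and }k<2m+1,\\ 1,&\text{otherwise.}\end{cases}
\tag{A.4}
$$
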